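# Deciding When Non-Myopic Feature Acquisition Pays Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active feature acquisition* (AFA), a policy buys the features of a test instance one at a time and then predicts its label. Planning ahead beats myopic selection on some datasets and not on others, and the authors of the AFABench benchmark ask for a characterization of when it is worth its cost. We show that no efficiently checkable characterization exists unless NP = PSPACE. Given a generative model with $d$ features, it is PSPACE-complete to distinguish two extreme cases, for any fixed $\gamma>0$. In the first, some policy is always correct after $d^\gamma$ acquisitions, while myopic selection needs $\Omega(d)$ to reach 51% accuracy. In the second, myopic selection is within $d^{-3}$ of optimal at every budget up to $d/3$. The difficulty lies in planning alone: the instances come with an exact sampler, the exact Bayes predictor for every mask, and an accurate simulator of acquisition episodes. These features are long bit strings. For binary features, we show that the optimal budget is PSPACE-hard to approximate within $d^{1/2-\gamma}$. We also determine what additional computation buys. Matching the best $k$-feature policy with a budget of $B$ takes time $(d/B)^{\Theta(k)}$ over a wide range of parameters. Grouping features into patches attains this bound, and no method does better under the randomized Exponential Time Hypothesis.

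## 1 Introduction

A clinician who orders tests one at a time can choose each test in light of the earlier results. AFA formalizes this process as a trade-off between accuracy and acquisition cost [2]. *Myopic* methods buy the feature that is most informative about the label right now [8, 9, 21]. *Non-myopic* methods also value a feature for the later choices that it enables, using subset search [28] or reinforcement learning [29].

AFABench [23] compares these families under a common protocol. Its synthetic dataset CUBE-NM contains a *context feature*, which says nothing about the label but identifies the block of features worth reading. On many real datasets, however, the benchmark finds little benefit from planning. It closes by asking for a characterization of the datasets on which planning justifies its computational cost. Later work studies pairwise synergy [17], latent scores that can replace lookahead [24], and better non-myopic training [3]. Two general questions remain. Can one recognize the datasets on which planning pays? And how many acquisitions does a given amount of computation save?

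Existing hardness results do not settle these questions. Exact optimization of the value of information is $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees [16], and computing the exact decision tree depth of a circuit is PSPACE-hard [19]. Neither result excludes a good approximation. For a distribution listed row by row, a greedy rule identifies the label within a logarithmic factor of the optimal cost [11]. Approximation hardness is known with superconstant gaps for learning decision trees [15], and with gaps of $d^{o(1)}$ for learning programs, through secret sharing [12].

The closest result is due to Golovin and Krause [10]. They show that adaptive stochastic maximization is hard even with a polynomially larger budget, unless the polynomial hierarchy collapses. In their instances, the useful observations are located by the permanent of a random matrix. The obstacle is therefore inference, which myopic and non-myopic methods both need, and it disappears once inference is available.

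General partially observable planning is PSPACE-hard [22], and interactive proofs have been used to rule out compact approximate solutions of factored decision processes [1]. Those reductions rely on actions being irrevocable. In AFA, an acquisition never changes the instance or closes off an option. A policy with spare budget can try a move, inspect the outcome, and try another. We construct datasets that remain hard when the policy has enough budget to do this with a constant fraction of all features.

This paper makes the following contributions:

- We prove that deciding whether planning pays is **PSPACE-complete**, with a gap of $d^\gamma$ against $\Omega(d)$ acquisitions, even when prediction and simulation are easy (Theorem 4.1).
- We deduce that, under standard complexity assumptions, neither case has short certificates, good policies need not have polynomial size, and exact inference does not suffice to find them (Corollary 4.2).
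- We prove a polynomial inapproximability factor for **binary features** (Theorem 4.3).
- We give **matching upper and lower bounds** on the trade-off between planning time and acquisition cost (Theorem 4.4).

The construction adapts several known ideas: interactive proofs for PSPACE [20, 25, 26], fingerprinting by space-bounded verifiers [6, 7, 18], round-by-round soundness [5], the generic-group argument [27], and XOR secret sharing. The upper bound uses sparse sampling [14].

## 2 Problem Formulation

### 2.1 Notation

An instance $\mathbf x=(\mathbf x_1,\dots,\mathbf x_d)$ and a label $\mathbf y\in\{0,1\}$ have joint distribution $p$. Each feature is a bit string of fixed length and has unit cost. As in AFABench, one feature may therefore stand for a patch or a group of measurements. We write $x_S$ for the values of the features in $S\subseteq[d]$. Logarithms are to base 2.

### 2.2 Active Feature Acquisition

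A policy $\pi$ maps the history of acquisitions to a new feature or to STOP. It may be randomized, and it is computationally unrestricted unless stated otherwise. Let $\pi[x]$ be the set that it acquires on $x$, and let $\mathrm{acc}(\pi)$ be its accuracy with the Bayes predictor. No jointly trained predictor can exceed this accuracy.

**Hard vs. soft budget.** Under a hard budget $b$, we require $|\pi[x]|\le b$ and denote the best accuracy by $\mathrm{acc}^*(b)$. Under a soft budget $\alpha$, the objective is

$$\min_\pi\; 1-\mathrm{acc}(\pi)+\alpha\,\mathbb E|\pi[\mathbf x]|. \tag{1}$$

**Baselines.** We consider the following hard-budget methods, all computed exactly from $p$.

- *Depth-$h$ lookahead* finds the best adaptive plan with at most $h$ acquisitions within the remaining budget, takes its first action, and replans. The *myopic policy* is the case $h=1$.
- *Subset lookahead*, an idealization of AACO [28], finds the best set within the remaining budget, acquires one of its members, and replans.
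- *Static selection* acquires the best fixed set.

Here "best" may refer to mutual information with the label or to Bayes accuracy. Our results hold for both criteria and for all tie-breaking rules.

### 2.3 Scope of the Results

To isolate planning, we supply every component that an AFA method would otherwise have to learn. A **model** consists of three circuits. Their random inputs, if any, are independent uniform integers from specified ranges.

1. A *sampler* outputs $(x,y)\sim p$. It supplies unlimited fully observed training data.
2. A *predictor* outputs $p(\mathbf y\mid x_S)$ exactly, for every $S$ and every $x_S$ of positive probability. It is a perfect external predictor in the sense of [23].
3. A *$(B,\delta)$-simulator* takes an ordered history and an unobserved feature, and outputs a value for that feature. For every policy with hard budget $B$, the simulated history is within total variation distance $\delta$ of the real history.

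Running times are measured in the total size of these circuits.

## 3 MAZE: A Synthetic Dataset That Encodes a Game

In CUBE-NM, one context feature tells the policy where to look. MAZE consists of many layers of such pointers, with a choice of pointers at each stop. Reaching the label amounts to winning a game.

### 3.1 Linear Games

A *linear game* $\mathcal G$ has $m$ steps. Step $j$ has a move set $\Sigma_j$ and an efficiently computable map $v_j:\Sigma_j\to\mathbb F_2^N$. At a *choice step*, the player selects $a_j\in\Sigma_j$. At a *chance step*, $a_j$ is drawn uniformly from $\Sigma_j=\{0,1\}^w$ and shown to the player. The position evolves as

$$z_0=0,\qquad z_j=z_{j-1}+v_j(a_j),$$

and the player wins if $z_m=0$.

Let $\mathrm{val}(\mathcal G)$ be the optimal winning probability, $r$ the number of chance steps, and $\sigma$ the largest number of moves at a choice step. Every public-coin interactive proof can be written as such a game (Lemma A.2).

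### 3.2 The Table

There are too many positions to give each one a feature. We therefore replace a position by a short random fingerprint, and hide the fingerprint behind a random address.

Fix $Q=2^\ell$ with $\ell\ge2$. For each instance, independently draw a uniform label $y$, a uniform matrix $A\in\mathbb F_2^{\ell\times N}$, and uniform permutations $\rho_1,\dots,\rho_m$ of $\mathbb F_2^\ell$. Let $\rho_0$ be the identity. Layer $0$ has the single address $0$, and layers $1,\dots,m$ each have address set $\mathbb F_2^\ell$. For an address $u$ in layer $j-1$, define

$$\mathrm{next}_j(u,a)=\rho_j\big(\rho_{j-1}^{-1}(u)+Av_j(a)\big).$$

The table has three kinds of *cells*.

- At a choice step $j$, the cell $(j,u,a)$ contains $\mathrm{next}_j(u,a)$.
- At a chance step $j$, the cell $(j,u)$ contains $(a,\mathrm{next}_j(u,a))$. The move $a$ is uniform and independent for each cell.
- For $u$ in layer $m$, the *exit cell* $(m+1,u)$ contains $y$ if $\rho_m^{-1}(u)=0$, and a blank $\bot$ otherwise.

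The exit cell containing $y$ is the *label cell*. There are $D\le(\sigma m+1)Q$ cells, each encoded by $w+\ell$ bits.

After $j$ moves, a player who follows the pointers is at address $\rho_j(Az_j)$. A winning play thus ends at the label cell. Many losing plays also end there, because fingerprints collide. We will show that finding one takes on the order of $\sqrt Q$ reads or more.

### 3.3 From Cells to Features

To withstand the acquisition of a constant fraction of all features, we spread each cell over several of them. Fix $d\ge6$, an integer $1\le B\le d/3$, and a rational $\eta\in[0,1]$. Let $Q$ be the least power of two with $Q\ge d^5$, and set

$$t=\left\lceil\frac{\log(Dd^5)}{\log((d-B)/B)}\right\rceil,\qquad\text{so that}\qquad D\Big(\frac B{d-B}\Big)^t\le d^{-5}. \tag{2}$$

The dataset has two types of features.

**Carriers.** There are $d-B$ carriers. The content of each cell is split into $t$ *shares*, which are uniform strings subject to their XOR being the content. Every share is assigned to an independent, uniformly random carrier. This assignment is the *directory*. A carrier holds the whole directory and the shares assigned to it. A set of carriers *completes* a cell if it holds all $t$ of its shares.

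**Hints.** There are $B$ hints. Each independently shows $y$ with probability $\eta$, and shows $\bot$ otherwise. The hints give myopic selection a slow but steady route to high accuracy.

## 4 Results

### 4.1 Recognizing When Planning Pays

**Theorem 4.1 (Informal).** *Fix $\gamma\in(0,1)$. Given a model with $d$ features, it is PSPACE-complete to distinguish the following cases.*

- ***Planning pays.*** *Some policy is always correct after $d^\gamma$ acquisitions.*
- ***Planning does not pay.*** *At every hard budget $b\le d/3$, the myopic policy is within $d^{-3}$ of the optimal accuracy.*

*This holds even if, in both cases, the myopic policy, lookahead of depth up to $d^{\gamma/2}$, subset lookahead and static selection all have accuracy exactly*

$$\phi_d(b)=1-\tfrac12(1-15/d)^b,\qquad b\le d/3.$$

Appendix A gives the formal statement and its proof. The curve $\phi_d$ stays below 51% until $b=d/750$ and exceeds 99.6% at $b=d/3$. Thus the baselines produce the same benchmark plot in both cases. In one case the plot is essentially optimal, and in the other it wastes a factor $\Omega(d^{1-\gamma})$ in cost. Acquiring every feature wastes at most a factor $d$, so the exponent is optimal.

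The soft-budget problem is equally hard. For $\alpha=8/d$, the optimum of (1) is at most $8d^{\gamma-1}$ in the first case and at least $1/2-d^{-3}$ in the second. Predicting without any acquisition already achieves $1/2$.

**Corollary 4.2.** *Consider the two cases of Theorem 4.1.*

1. *If either case has polynomial-size certificates that can be checked in polynomial time, then $\mathrm{NP}=\mathrm{PSPACE}$.*
2. *If, whenever planning pays, some policy of polynomial circuit size exceeds $\phi_d(b)$ by $0.01$ at some hard budget $b\le d/3$, then $\mathrm{MA}=\mathrm{PSPACE}$.*
3. *If a randomized polynomial-time method with a $\#\mathrm P$ oracle always achieves this improvement when planning pays, then $\mathrm{BPP}^{\#\mathrm P}=\mathrm{PSPACE}$.*

The second statement applies to neural policies, however long they are trained. The third applies to methods that can compute every conditional probability of $p$ exactly.

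### 4.2 Binary Features

The carriers above have polynomially many bits. Using the bits of the table directly gives a smaller, but still polynomial, gap.

**Theorem 4.3 (Informal).** *Fix $\gamma\in(0,1/4)$. Given a sampler with $d$ binary features, it is PSPACE-hard to distinguish $\mathrm{acc}^*(d^\gamma)=1$ from $\mathrm{acc}^*(d^{1/2-\gamma})\le1/2+o(1)$. This holds even when the label is the OR of a known set of features.*

Appendix B contains the proof. A policy on binary features is a decision tree. The theorem therefore also gives polynomial inapproximability of decision tree depth under samplable distributions. We do not claim a simulator for these instances.

### 4.3 Trading Computation for Acquisitions

A common way to make planning cheaper is to acquire features in groups [9, 23]. We show that this is optimal in the worst case.

**Theorem 4.4 (Informal).** *Fix $\gamma\in(0,1/2)$ and a constant accuracy tolerance. Suppose that $k\le d^\gamma\le B\le d^{1-\gamma}$. Planning over groups of $\lfloor B/k\rfloor$ features matches the best $k$-feature policy, using hard budget $B$ and time $(d/B)^{O(k)}$. Under the randomized Exponential Time Hypothesis, every method needs time $(d/B)^{\Omega(k)}$ on some instances. Polynomial factors in the model size are suppressed.*

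Appendix C gives the formal statement, whose lower bound extends to $B=d/3$. The theorem provides an exchange rate between the two resources. In the worst case, halving the acquisition budget multiplies the planning time by $2^{\Theta(k)}$, on average over this range.

## 5 Conclusion

We have shown that recognizing the datasets on which non-myopic acquisition pays is PSPACE-complete. This remains true when the benefit is either enormous or negligible, and when a perfect predictor and an accurate simulator are supplied. We have also shown that grouping features gives the best worst-case trade-off between computation and acquisition cost, up to a constant in the exponent.

These are worst-case results on synthetic distributions. They do not imply that the real datasets in AFABench are hard, and they leave room for useful sufficient conditions under which myopic selection works. They do show that agreement among myopic, static and bounded-lookahead baselines cannot, without further assumptions, certify that little is left to gain. For binary features, our analysis stops at the birthday bound for address collisions. Whether the factor $d^{1/2-\gamma}$ can be raised to $d^{1-\gamma}$ remains open.

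## A Proof of Theorem 4.1

We first give the precise statement.

**Theorem A.1 (Complexity of recognizing non-myopic structure).** *Fix a rational $\gamma\in(0,1)$ and a language $\mathcal L\in\mathrm{PSPACE}$. Every sufficiently long input $\omega$ can be mapped in polynomial time to a model with $d$ features, size $\mathrm{poly}(d)$, and a $(d/3,d^{-3})$-simulator, such that the following hold.*

1. *For every integer $b\le d/3$, static selection, subset lookahead, and depth-$h$ lookahead for every $1\le h\le d^{\gamma/2}$ have accuracy $\phi_d(b)$ under hard budget $b$.*
2. *If $\omega\in\mathcal L$, then $\mathrm{acc}^*(d^\gamma)=1$.*
3. *If $\omega\notin\mathcal L$, then $\mathrm{acc}^*(b)\le\phi_d(b)+d^{-3}$ for every $b\le d/3$. Moreover, every policy satisfies*
$$\mathrm{acc}(\pi)\le\frac12+\frac{15}{2d}\,\mathbb E|\pi[\mathbf x]|+d^{-3}.$$

*Conversely, $\mathrm{acc}^*(b)$ is computable in polynomial space from any sampler.*

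**Notation.** A *reader* is a randomized algorithm that adaptively reads distinct cells of the table. It may be told $y$ in advance. It *succeeds* if it reads an exit cell whose content is not $\bot$.

### Step 1: games from interactive proofs

We use the following form of IP = PSPACE [20, 25, 26]; see also [4, Chapter 8]. Every language in PSPACE has an interactive proof with polynomially many messages of polynomial length, in which the verifier sends uniform random strings and then applies a deterministic polynomial-time test to the transcript. The optimal acceptance probability is $1$ on inputs in the language and at most $1/2$ on other inputs.

**Lemma A.2.**

*(a) For $\mathcal L\in\mathrm{PSPACE}$, an input $\omega$ of length $n$ can be mapped in polynomial time to a linear game with $\sigma\le4$ and $m\ge n$. Its value is $1$ if $\omega\in\mathcal L$, and less than $2^{-nr}$ otherwise.*

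*(b) A 3-CNF formula with $n$ variables and $O(n)$ clauses can be mapped in polynomial time to a linear game with $\sigma\le4$, $m=O(n)$ and $r=0$. Its value is $1$ if the formula is satisfiable, and $0$ otherwise.*

*Proof.* For (a), let the verifier send $r$ messages. Run $nr+1$ copies of the protocol in parallel, and accept if all copies accept. By backward induction, the optimal acceptance probability from any partial transcript is the product of those of the copies: both maximization over separate messages and averaging over independent coins preserve products. The repeated protocol still has $r$ verifier messages, and its soundness error is less than $2^{-nr}$. Pad these messages to a common length $w$.

Write the final test as a circuit of binary NAND gates. The vector space has one coordinate for each of the two input slots of each gate, and one extra coordinate $\mathrm{out}$. For a transcript bit or gate $\nu$, let $e_\nu$ be the indicator vector of the slots that read $\nu$.

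The game first produces the transcript. Each prover bit is a choice step, and each verifier message is a chance step. Assigning the value $\beta$ to a transcript bit $\nu$ adds $\beta e_\nu$ to the position.

Next, each gate $\nu$ has a choice step, in which the player claims its two input values $(s,s')$. This move adds $s$ and $s'$ to the two slots of the gate, and adds $\mathrm{NAND}(s,s')e_\nu$. For the output gate, it also adds $1+\mathrm{NAND}(s,s')$ to the coordinate $\mathrm{out}$.

At the end, each slot holds the XOR of its claimed value and the value produced by its source. By induction along the circuit, the final position is zero exactly when all claims are true and the circuit accepts. The value of the game is therefore the optimal acceptance probability. Steps with a single move and $v_j=0$ increase $m$ as needed.

For (b), use the same encoding, with the assignment as the transcript and a linear-size circuit for the formula. ∎

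### Step 2: an ideal table without collisions

The *ideal table* answers reads without using $A$ or the permutations. In each layer it maintains a set of *known* addresses with distinct *tags* $(i,z)\in\mathbb Z_{\ge0}\times\mathbb F_2^N$. Initially, only address $0$ of layer $0$ is known, and its tag is $(0,0)$.

Suppose that the $q$-th read, $q\ge1$, is of a cell at address $u$ in layer $j-1$.

1. If $u$ is unknown, make it known with tag $(q,0)$. In either case, let $(i,z)$ denote its tag.
2. For an exit cell, return $y$ if $(i,z)=(0,0)$, and $\bot$ otherwise.
3. For any other cell, let $a$ be its move, drawn uniformly at a chance step. If an address in layer $j$ has tag $(i,z+v_j(a))$, return that address. Otherwise, choose a uniformly random unknown address in layer $j$, give it this tag, and return it. At a chance step, also return $a$.

A read makes at most two addresses known, and at most one in each layer. The procedure is therefore well defined for fewer than $Q$ reads.

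**Lemma A.3.** *For any reader making at most $L<Q$ reads, the real and ideal tables can be coupled, with the same label, so that all answers agree except with probability at most $L^2/Q$.*

*Proof.* Run the reader on the ideal table. Independently, draw $A$ and uniform vectors $\xi_1,\dots,\xi_L\in\mathbb F_2^\ell$, and set $\xi_0=0$. Define the *value* of a tag $(i,z)$ to be $\xi_i+Az$. Call the outcome *bad* if two distinct tags in one layer have equal values, or if a tag other than $(0,0)$ in layer $m$ has value zero.

Condition on the ideal run. Two distinct tags have equal values with probability $1/Q$. Indeed, if $i\ne i'$, then $\xi_i+\xi_{i'}$ is uniform and independent of $A$. If $i=i'$ and $z\ne z'$, then $A(z+z')$ is uniform.

Let $n_j$ be the number of tags in layer $j\ge1$. We have $n_j\le L$ and $\sum_jn_j\le2L$. The number of comparisons is thus at most

$$\sum_j\binom{n_j}2+n_m\le L(L-1)+L=L^2.$$

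Hence the outcome is bad with probability at most $L^2/Q$.

Now generate the real table with the same $A$, label and chance moves, revealing each permutation only where it is needed. A new value $\rho_j(s)$ is uniform among the unused addresses. While the runs agree, use the ideal table's draw for it. A new value $\rho_j^{-1}(u)$ is uniform among the unused preimages. At read $q$, generate it by trying $\xi_q$, which has not been used before, and redrawing if that preimage is taken. After any disagreement, use fresh randomness. This produces the correct real distribution.

Suppose that the outcome is not bad. We show by induction that both runs have the same known addresses, and that $\rho_j^{-1}(u)$ is the value of the tag of each known address $u$.

In item 1, $\xi_q$ differs from the values of the other tags in that layer, so no redraw occurs. In item 2, the value is zero exactly when the tag is $(0,0)$. In item 3, the real table evaluates $\rho_j$ at the value of $(i,z+v_j(a))$. If this tag is present, both tables return its address. If it is absent, its value is an unused preimage, and both tables return the same new address. All answers therefore agree. ∎

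### Step 3: taking back moves does not help

**Lemma A.4.** *On the ideal table, a reader making at most $m$ reads never succeeds. If $\mathrm{val}(\mathcal G)<\theta^r$ for some $\theta\in(0,1)$, a reader making at most $L<Q$ reads succeeds with probability at most $L\theta$.*

*Proof.* Call a tag *rooted* if its first entry is $0$. A rooted tag in layer $j\ge1$ can only be created by reading a step-$j$ cell at an address with a rooted tag. Success requires the tag $(0,0)$ in layer $m$, followed by an exit read. It therefore requires at least $m+1$ reads.

For the second claim, we follow the round-by-round argument of [5]. Let $V_j(z)$ be the optimal winning probability from position $z$ after step $j$. Let $r_j$ be the number of chance steps after step $j$. Call a rooted tag $(0,z)$ in layer $j$ *doomed* if

$$V_j(z)<\theta^{r_j}.$$

The initial tag is doomed, whereas $(0,0)$ in layer $m$ is not. A successful reader must thus obtain a tag that is not doomed by reading a cell at a doomed tag.

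This is impossible at a choice step, since $V_j(z+v_j(a))\le V_{j-1}(z)$ and $r_j=r_{j-1}$. At a chance step, the move is uniform given the past, because no cell is read twice. Since $r_{j-1}=r_j+1$, Markov's inequality gives

$$\Pr_a\big[V_j(z+v_j(a))\ge\theta^{r_j}\big]\le\frac{V_{j-1}(z)}{\theta^{r_j}}<\theta.$$

A union bound over the reads finishes the proof. ∎

### Step 4: from readers to policies

Say that $x_S$ *exposes* the label if an acquired hint shows it or the acquired carriers complete the label cell. This can be checked in polynomial time from $x_S$, because every carrier contains the directory.

**Lemma A.5.** *Let $\delta=d^{-3}$. The dataset of Section 3.3 has the following properties.*

*(a) The posterior $p(\mathbf y\mid x_S)$ is a point mass if $x_S$ exposes the label, and is uniform otherwise. Consequently,*

$$\mathrm{acc}(\pi)=\tfrac12+\tfrac12\Pr[\pi\text{ exposes the label}]. \tag{3}$$

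*(b) If $\mathrm{val}(\mathcal G)=1$, some policy always exposes the label within $1+(m+1)t$ acquisitions.*

*(c) A policy acquiring at most $\min(m,B)$ carriers completes the label cell with probability at most $\delta$. The same bound holds for any fixed set of at most $B$ carriers.*

*(d) If $\mathrm{val}(\mathcal G)<\theta^r$ and $B\theta\le\delta/2$, a policy acquiring at most $B$ carriers completes the label cell with probability at most $\delta$.*

*(e) The dataset has a sampler, an exact predictor and a $(B,\delta)$-simulator, all constructible in time polynomial in $d$, $\sigma$ and the descriptions of $\mathcal G$ and $\eta$.*

*In (c) and (d), the policy may acquire any number of hints.*

*Proof.* For (a), condition on $A$, the permutations, the chance moves, the directory, and which hints are blank. These are independent of $y$, and they determine whether a given $S$ exposes the label. If it does not, then $x_S$ can depend on $y$ only through a proper subset of the shares of the label cell. Those shares are uniform for both values of $y$. Every non-exposing $x_S$ is therefore equally likely under both labels. A policy's decisions depend only on observed values and its own randomness, so the posterior given its history is also $p(\mathbf y\mid x_S)$. This gives (3).

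For (b), a game of value $1$ has a strategy that wins against every sequence of chance moves. The policy acquires one carrier to learn the directory. It then follows this strategy through the table, acquiring at most $t$ carriers for each of $m+1$ cells.

*Few carriers complete few cells.* Call the directory *good* if, for every $1\le s\le B$, each set of $s$ carriers completes fewer than $s$ cells. A fixed set of this size completes each cell independently, with probability at most $(B/(d-B))^t$. By (2) and a union bound,

$$\Pr[\text{directory is not good}]\le\sum_{s=1}^B d^sD^s\Big(\frac B{d-B}\Big)^{ts}\le\sum_{s\ge1}d^{-4s}\le2d^{-4}.$$

*Emulating a policy.* A reader who knows $y$ can reproduce a policy's history exactly. It draws the directory and the hints itself. For shares of incomplete cells, it supplies independent uniform strings. When an acquisition completes some cells, it reads them in lexicographic order and draws their remaining shares uniformly subject to the required XORs.

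This reader reads exactly the completed cells. Given a good directory and a policy acquiring at most $s\le B$ carriers, it makes fewer than $s$ reads. The directory is independent of the table, so Lemma A.3 applies conditionally on it. The total error from directories that are not good and from replacing the real table by the ideal one is at most

$$2d^{-4}+B^2/Q\le\big(2/d+1/9\big)d^{-3}\le\delta/2. \tag{4}$$

Lemma A.4 and (4) now give (d) and the first part of (c). A fixed set completes the label cell with probability at most $(B/(d-B))^t\le\delta$, which gives the second part.

For (e), the construction defines the sampler, and (a) defines the predictor. The simulator runs the reader above on the ideal table. It needs no hidden memory. If the history contains a carrier, it determines the directory, the completed cells, their contents and their order. Replaying these reads recovers all tags. If the history contains no carrier, the directory can be drawn afresh.

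Likewise, the simulator uses the label if it has been exposed, and otherwise draws a uniform label for the current call. This is the correct conditional law, since the ideal process uses $y$ only when exposing it. On inconsistent histories, or if the number of reads would reach $Q$, the simulator returns an arbitrary value. Its error is bounded by (4). ∎

### Step 5: the reduction

Take the game of Lemma A.2(a), with $m_0\ge n$ steps. Set

$$d=3\lceil m_0^{2/\gamma}\rceil,\qquad B=d/3,\qquad \eta=15/d,\qquad\theta=2^{-n},$$

and pad the game to $m=\lceil d^{\gamma/2}\rceil$ steps. Then $d$ is polynomial in $n$, the model has size polynomial in $d$, and $t=O(\log d)$. For large $n$, we have $B\theta\le\delta/2$ and $1+(m+1)t\le d^\gamma$. Claim 2 of Theorem A.1 follows from Lemma A.5(b).

*Upper bounds when $\omega\notin\mathcal L$.* Each newly acquired hint shows the label with probability $\eta$, independently of the past. By Lemma A.5(d), a policy with hard budget $b\le B$ exposes the label with probability at most

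$$1-(1-\eta)^b+\delta.$$

By (3), this proves the first bound in claim 3.

For an arbitrary policy, let $K_{\rm h}$ and $K_{\rm c}$ count its hints and carriers. Apply Lemma A.5(d) to the policy stopped just before it would acquire carrier number $B+1$. Since $1/B\le\eta$,

$$\Pr[\text{exposure}]\le\eta\,\mathbb EK_{\rm h}+\Pr[K_{\rm c}>B]+\delta\le\eta\,\mathbb E[K_{\rm h}+K_{\rm c}]+\delta.$$

This proves the second bound.

*The baselines.* Consider a state in which only hints have been acquired and all were blank. The label, carriers and remaining hints still have their original joint distribution. By Lemma A.5(a), both the information gain and the accuracy of a plan are increasing affine functions of its exposure probability.

Let $s\ge1$ be the number of acquisitions available to the plan. At least $s$ hints remain, and acquiring $s$ of them exposes the label with probability $1-(1-\eta)^s$.

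For depth-$h$ lookahead, we have $s\le\min(m,B)$. A plan that starts with a carrier uses at most $s-1$ hints. By Lemma A.5(c), its exposure probability is at most

$$1-(1-\eta)^{s-1}+\delta.$$

The same bound holds for any fixed set of size at most $s\le B$ that contains a carrier. For large $d$,

$$\eta(1-\eta)^{s-1}\ge\eta(1-\eta)^B\ge15e^{-10}/d>\delta,$$

so acquiring only hints is strictly better.

Thus every baseline acquires hints until the label is exposed or the budget runs out. By (3), its accuracy is $\phi_d(b)$. This proves claim 1.

### Step 6: membership in PSPACE

Let $Z(S,x_S,y)$ count the random inputs on which the sampler produces $x_S$ and $y$. It can be computed in polynomial space by enumeration. Define $W_0(S,x_S)=\max_yZ(S,x_S,y)$ and

$$W_b(S,x_S)=\max\Big\{W_0(S,x_S),\ \max_{i\notin S}\sum_{x_i}W_{b-1}\big(S\cup\{i\},(x_S,x_i)\big)\Big\}.$$

Then $\mathrm{acc}^*(b)$ is $W_b(\emptyset)$ divided by the number of random inputs. The recursion has depth at most $d$ and uses integers of polynomial length. Depth-first evaluation takes polynomial space. This completes the proof of Theorem A.1. ∎

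**Proof of Corollary 4.2.** Apply Theorem A.1 to a PSPACE-complete language. Certificates for either case would place that language in NP or coNP. Since PSPACE is closed under complement, both imply NP = PSPACE.

For the second statement, a prover supplies $b$ and the policy circuit. The verifier enforces the budget and estimates the accuracy to within $0.001$, using the sampler and predictor. If $\omega\in\mathcal L$, some such policy has accuracy at least $\phi_d(b)+0.01$. Otherwise, every policy has accuracy at most $\phi_d(b)+d^{-3}$. This is an MA protocol.

For the third statement, run the assumed method for every $b\le d/3$, enforcing its time bound and budget, and make the same estimates. ∎

## B Proof of Theorem 4.3

**Theorem B.1 (Binary features).** *Fix a rational $\gamma\in(0,1/4)$ and $\mathcal L\in\mathrm{PSPACE}$. An input $\omega$ of sufficiently large length $n$ can be mapped in polynomial time to a sampler with $d$ binary features, whose label is the OR of a specified set of features. If $\omega\in\mathcal L$, then $\mathrm{acc}^*(d^\gamma)=1$. Otherwise, $\mathrm{acc}^*(d^{1/2-\gamma})\le1/2+o(1)$ as $n\to\infty$.*

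*Proof.* Take the game of Lemma A.2(a). Choose $Q=2^\ell$, polynomial in $n$, large enough that

$$(4m+1)(w+\ell)\le Q^\gamma.$$

The features are the bits of the table, so $Q\le d\le Q^{1+\gamma}$. In exit cells, encode $\bot$ as $00$ and the label as $1y$, padded with zeros. The label is then the OR of the second bits of the exit cells.

If $\omega\in\mathcal L$, a winning strategy reaches the label cell after reading at most $(m+1)(w+\ell)\le d^\gamma$ bits.

Otherwise, a policy acquiring $L=\lfloor d^{1/2-\gamma}\rfloor$ bits can be emulated by a reader making at most $L$ reads, without being told $y$. By Lemmas A.3 and A.4, this reader succeeds with probability at most

$$L^2/Q+L2^{-n}\le Q^{(1+\gamma)(1-2\gamma)-1}+L2^{-n}\le Q^{-\gamma}+L2^{-n}=o(1).$$

Unless it succeeds, the label is uniform given everything it has read. The accuracy is therefore at most $1/2+o(1)$. ∎

## C Proof of Theorem 4.4

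The randomized Exponential Time Hypothesis, together with the sparsification lemma [13], gives constants $s_0,\Delta>0$ with the following property. No bounded-error algorithm decides 3-SAT on formulas with $n$ variables and at most $\Delta n$ clauses in time $O(2^{s_0n})$.

**Theorem C.1 (Computation versus acquisition cost).**

*(a) Given a model with a $(B,\delta)$-simulator, integers $1\le k\le B\le d$, and $\varepsilon\in(0,1/2]$, a randomized policy with hard budget $B$ achieves accuracy at least $\mathrm{acc}^*(k)-\varepsilon-2\delta$. Its running time is $(dk/(B\varepsilon))^{O(k)}$ times a polynomial in the model size.*

*(b) Under the randomized Exponential Time Hypothesis, there is an absolute constant $c>0$ for which the following holds. Fix $\gamma\in(0,1)$ and a polynomial-time computable integer function $B=B(d)$ with $d^\gamma\le B\le d/3$ for large $d$. Consider inputs consisting of an integer $k\le d^\gamma$ and a model with a $(B,d^{-3})$-simulator and $\mathrm{acc}^*(k)=1$. No randomized method achieves accuracy $0.51$ under hard budget $B$ on all such inputs in time $(d/B)^{ck}$ times a polynomial in the model size. The time includes training and one test episode.*

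When $k\le d^\gamma$ and $B\le d^{1-\gamma}$, we have $k\le d/B$. For constant $\varepsilon$, the time in (a) is then $(d/B)^{O(k)}$, which matches (b).

*Proof.*

**Step 1: grouping.** Partition the features into $g\le3dk/B$ groups of size at most $\lfloor B/k\rfloor$. A grouped policy selects $k$ groups and acquires their unobserved members in index order. Repeating a group has no effect. Such a policy has hard budget $B$.

A grouped policy can emulate any $k$-feature policy by selecting the group of each requested feature. Additional observations cannot reduce Bayes accuracy, so some grouped policy has accuracy at least $\mathrm{acc}^*(k)$.

For a history $H$, let $U_0(H)$ be the larger of the two probabilities returned by the predictor, clipped to $[0,1]$ on impossible histories. Under $p$, a policy's accuracy is the expectation of $U_0$ at its final history. Under the simulator, this expectation changes by at most $\delta$. It therefore suffices to find an $\varepsilon$-optimal grouped policy for the simulator.

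**Step 2: sparse sampling.** We use the method of [14] and include its short analysis. Define

$$F_j(H,i)=\mathbb E\,U_{j-1}(H'),\qquad U_j(H)=\max_{i\in[g]}F_j(H,i),$$

where $H'$ is the simulated history after selecting group $i$.

Set $\widehat U_0=U_0$. Compute $\widehat F_j(H,i)$ by averaging $M$ independent recursive estimates $\widehat U_{j-1}(H')$, each with its own sample $H'$. Set $\widehat U_j(H)=\max_i\widehat F_j(H,i)$. Let $\epsilon_0=0$ and

$$\epsilon_j=\sup_H\mathbb E\max_i\big|\widehat F_j(H,i)-F_j(H,i)\big|.$$

Each $\widehat F_j(H,i)$ averages $M$ independent variables in $[0,1]$, and its mean is within $\epsilon_{j-1}$ of $F_j(H,i)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\epsilon_j\le\epsilon_{j-1}+\sqrt{\ln(2g)/(2M)}.$$

With $j$ selections left, the policy computes fresh estimates and chooses a maximizer of $\widehat F_j$. This loses at most $2\epsilon_j$ in expectation. For $M=\lceil2k^4\ln(2g)/\varepsilon^2\rceil$, the total loss is at most $\varepsilon$. The policy makes $O(kB(gM)^k)$ calls to the simulator and predictor, which proves (a).

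**Step 3: the lower bound.** Given a formula with $n$ variables and at most $\Delta n$ clauses, take the game of Lemma A.2(b). It has at most $C_1n$ steps, where $C_1$ depends only on $\Delta$. Set $d=n^{\lceil2/\gamma\rceil}$ and $\lambda=d/B$, so that $3\le\lambda\le d$ for large $n$.

Merge consecutive blocks of $\lceil\log d\rceil$ steps into single choice steps, adding their vectors. This preserves the value and gives

$$m\le C_1n/\log d+1,\qquad\sigma\le4d^2.$$

Build MAZE from this game with $\eta=0$. The model has size polynomial in $n$. For large $n$, we have $D\le d^9$. Since $\lambda-1\ge\sqrt\lambda$, equation (2) gives

$$t\le28\,\frac{\log d}{\log\lambda}+1\le29\,\frac{\log d}{\log\lambda}.$$

As $\log d=o(n)$, it follows that

$$k:=1+(m+1)t\le\frac{30C_1n}{\log\lambda}\le d^\gamma$$

for large $n$.

If the formula is satisfiable, Lemma A.5(b) gives $\mathrm{acc}^*(k)=1$. Otherwise, Lemma A.5(d) with $r=0$ and $\theta=2^{-n}$ gives $\mathrm{acc}^*(B)\le1/2+d^{-3}$.

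Suppose that a method as in (b) exists. Run it on a constant number of independent sampled instances, enforcing its time bound and budget. Its empirical accuracy decides satisfiability with bounded error, in time

$$\lambda^{ck}\,\mathrm{poly}(n)\le2^{30cC_1n}\,\mathrm{poly}(n).$$

For $c=s_0/(60C_1)$, this contradicts the hypothesis. ∎
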